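# Spurious Maximin Points in Binary Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression with binary weights can be attacked by running gradient descent-ascent on its Lagrangian. Chiprut, Globerson and Wiesel showed that the local maximin points of this Lagrangian are globally optimal when the objective is *sub-quadratic*. We ask which convex losses have this guarantee, and how close the others can come. We prove that sub-quadraticity is also necessary, and we classify the functions that have it. Each is a monotone function of a quadratic or depends on a single linear measurement. The reason is geometric: on every plane where such a function is coercive, its level curves form an ancient solution of the affine curve shortening flow. We then allow approximation. For any norm on the residuals, the best ratio that a convex loss can guarantee at its local maximin points equals the martingale type 2 constant of the norm, up to a universal factor. For the $\ell_1$ norm on $m$ samples it is $(1+o(1))\sqrt{m/2}$. Least squares already gives $\sqrt m$, while Huber's loss gives no finite ratio.

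## I. Introduction

Binary regression appears in digital communication and in the training of quantized models. A standard approach writes the constraints as $w_i^2=1$ and passes to the Lagrangian. For the squared loss, the dual problem is the semidefinite relaxation [2]. In that case a stationary point at which the Lagrangian is convex in the weights is globally optimal [3].

Chiprut, Globerson and Wiesel [1] proposed applying descent-ascent directly to the Lagrangian, which makes sense for any loss. The relevant solution concept is the local maximin point of Jin, Netrapalli and Jordan [4]. The central tool of [1] is a class of objectives, called sub-quadratic, whose local maximin points are all optimal. It is applied there to the squared loss and to Huber's loss, and logistic regression is suggested as a next step. We know of no later study of this class.

This leaves a basic question. How far beyond least squares can a local maximin point be trusted? We answer it for all convex losses, with no assumption of smoothness or separability:

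- **Exact optimality.** A loss has no spurious local maximin points, for any data, if and only if it is sub-quadratic. We list all such losses.
- **Approximate optimality.** For every norm, we determine the best approximation ratio over all convex losses, up to a universal factor.
- **Robust regression.** For the $\ell_1$ norm we find the sharp asymptotic constant and a loss that attains it.

The proofs use tools from two other areas. The first is the affine curve shortening flow [5], [6]. Its compact convex ancient solutions were classified by Chen [7] and Ivaki [8], after Loftin and Tsui [9] treated higher dimensions. Fox [10] describes when the level sets of a smooth function move along their affine normals, and Bolle, Mazzucchelli and Venturelli [11] use another curvature flow for a rigidity problem in mechanics. The second tool is martingale type. Our upper bound uses Pisier's construction of smooth norms [12], and our lower bound ends with a good-$\lambda$ argument [13]. Srebro, Sridharan and Tewari [14] showed that martingale type plays an analogous role for online mirror descent. What is new here is that the optimality of local maximin points leads to these two structures.

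Section II formulates the problem and states the classification. Section III treats approximation in a general norm, and Section IV treats robust regression. All proofs are in the Appendix.

We use the following notation. For a symmetric matrix $H$ we write $H[h]=h^THh$. The Hessian of $F$ *exists* at $r$ if $\nabla F$ is differentiable there. A locally Lipschitz gradient is differentiable almost everywhere (a.e.). Where the Hessian exists, we set
$$T_r(s)=\nabla F(r)^T(s-r)+\tfrac12\nabla^2F(r)[s-r].$$

## II. Convex Losses with Binary Constraints

A *loss* is any convex function $F:\mathbb R^m\to\mathbb R$. The *data* are an integer $n\ge1$, a matrix $X\in\mathbb R^{m\times n}$ and a vector $y\in\mathbb R^m$. The problem and its Lagrangian are
$$\min_{w\in\{\pm1\}^n}f(w)=F(Xw-y),\qquad \mathcal L(w,z)=f(w)+\sum_i z_i(w_i^2-1). \tag{1}$$

**Definition II.1 (Local maximin [4]).** The pair $(w,z)$ is a local maximin point if there is a function $\omega(\epsilon)\to0$ such that, for all small $\epsilon>0$ and all $w',z'$ within distance $\epsilon$ of $w,z$,
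$$\min_{\|w''-w\|_2\le\omega(\epsilon)}\mathcal L(w'',z')\le\mathcal L(w,z)\le\mathcal L(w',z).$$

Such a $w$ is always binary (Lemma A.1). We call the point *spurious* if $w$ does not solve (1). We call $F$ *safe* if no data produce a spurious point.

**Definition II.2 (Sub-quadratic function).** Let $\Omega=\{F>\inf F\}$. The loss $F$ is sub-quadratic if $\nabla F$ exists and is locally Lipschitz on $\Omega$, and
$$F(s)<F(r)\ \Longrightarrow\ T_r(s)<0$$
at every $r$ where the Hessian exists.

For twice continuously differentiable functions, this is the definition in [1].

**Theorem II.3 (Classification).** *For a convex $F:\mathbb R^m\to\mathbb R$, the following are equivalent.*

*(a) $F$ is safe.*

*(b) $F$ is sub-quadratic.*

*(c) $F$ has one of three forms:*

1. *$F=\max\{q,c\}$, where $q$ is a convex polynomial of degree at most two and $-\infty\le c<\infty$.*
2. *$F(r)=\phi(\|B(r-r_0)\|_2^2)$ for a matrix $B$, where $\phi$ is nondecreasing, and is concave on the interval where it exceeds its minimum.*
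3. *$F(r)=\psi(a^Tr)$, where $\psi$ is a sub-quadratic function of one variable.*

The implication (b)$\Rightarrow$(a) is due to [1] in the smooth case. In the first two forms, solving a binary quadratic problem also solves (1). For example, Huber's loss applied to $\|r\|_2$ is safe.

The third form is a *ridge function*, and here there is real freedom. The inequality required of $\psi$ reads $\psi''(t)D(t)\le2|\psi'(t)|$, where $D(t)$ is the length of $\{\psi<\psi(t)\}$ and $0\cdot\infty=0$. This freedom disappears as soon as a second direction is present.

The failure of safety is not a degenerate event. If a $C^2$ loss is not safe, then for every $n$ an open set of data has a spurious point (Remark A.3).

The theorem can also be applied to the objective $f$ of one fixed data set.

**Corollary II.4.** *Let $f(w)=\sum_{i=1}^m\ell_i(x_i^Tw)$, with each $\ell_i$ convex and continuously differentiable. If $f$ is sub-quadratic, then it is a polynomial of degree at most two or a ridge function. In particular, the objectives of Huber regression and logistic regression are not sub-quadratic for any data matrix of rank at least two.*

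The appendix of [1] states that the Huber objective is sub-quadratic under a condition on the noise. The argument there examines only pairs formed by the true weights and another binary vector. Corollary II.4 shows that the property cannot hold for all pairs.

## III. Binary Regression in a General Norm

Since exact optimality is so rare, we turn to approximation. Fix a norm $\|\cdot\|$ on $\mathbb R^m$ in which the residual is to be small. We may run the method on any loss we like.

The *ratio* $\rho(F)\in[1,\infty]$ is the least $\rho$ such that
$$\|Xw-y\|\le\rho\min_{v\in\{\pm1\}^n}\|Xv-y\|$$
for all data and all local maximin points $(w,z)$ of (1). Let $\rho^*$ be the infimum of $\rho(F)$ over all convex $F$.

A *dyadic martingale* is a finite sequence $M_k=\sum_{j\le k}\varepsilon_ja_j$, $0\le k\le N$. Here the $\varepsilon_j$ are independent uniform signs, and $a_j\in\mathbb R^m$ is a function of $\varepsilon_1,\dots,\varepsilon_{j-1}$. The *martingale type 2 constant* $C_2$ of the norm is the least constant such that
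$$\mathbb E\|M_N\|^2\le C_2^2\,\mathbb E\sum_j\|a_j\|^2$$
for all dyadic martingales.

**Theorem III.1 (Optimal ratio).** *For every $m$ and every norm on $\mathbb R^m$,*
$$C_2/69\le\rho^*\le C_2 .$$

The loss in the upper bound is the square of a smooth norm. Adding a small multiple of $\|r\|_2^2$ makes it strongly convex at an arbitrarily small cost in the ratio. The true weights are then a local maximin point whenever $X$ has full column rank and the noise is small, so the guarantee is not vacuous.

Two losses with the same minimizers can have very different ratios.

**Proposition III.2.** *Measure the residual in $\ell_p$, with $2\le p<\infty$. The loss $\|r\|_p^2$ has ratio at most $\sqrt{p-1}$. The separable loss $\sum_i|r_i|^p$ has ratio exactly $(p-1)/(3-p)$ for $p<3$, and infinite ratio for $p\ge3$.*

## IV. Binary Robust Regression

Robust regression measures the residual in $\ell_p$ with $p<2$, most often $p=1$. The usual surrogate is $\sum_i\ell_\delta(r_i)$, where Huber's loss [16] is
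$$\ell_\delta(t)=\begin{cases}t^2/2,&|t|\le\delta,\\ \delta|t|-\delta^2/2,&|t|>\delta.\end{cases}$$
We also consider the associated estimator of scale,
$$N(r)=\inf\Big\{\sigma>0:\ \frac2m\sum_i\ell_K(r_i/\sigma)\le1\Big\},\qquad K=m^{1/4}. \tag{2}$$
This is a norm.

**Theorem IV.1 (Robust regression).** *Let $m\ge2$, and measure the residual in $\ell_p$ with $1\le p\le2$.*

1. *Least squares has ratio $m^{1/p-1/2}$. Every convex loss has ratio at least $(m-1)^{1/p}/\sqrt{2m}$.*
2. *For $p=1$, the norm (2) has ratio at most $\sqrt m\,(2^{-1/2}+m^{-1/4})(1+5m^{-1/4})$. Hence $\rho^*=(1+o(1))\sqrt{m/2}$.*
3. *The losses $\sum_i\ell_\delta(r_i)$ and $\sum_i|r_i|$ have infinite ratio.*

Thus no convex loss improves on the worst-case guarantee of least squares by more than a factor of $\sqrt2+o(1)$.

It is natural to ask whether spurious points require a contrived data matrix. They do not. Under Gaussian design, a vanishing fraction of outliers can make Huber's loss fail while least squares succeeds.

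**Proposition IV.2.** *Let $m=n^2$, let $X$ have independent standard Gaussian entries, and fix $w^*\in\{\pm1\}^n$ and $\delta>0$. Form $y$ by negating the first $k=\lceil n^{7/4}\rceil$ entries of $Xw^*$. With probability tending to one as $n\to\infty$, least squares has a unique local maximin point, with weights $w^*$, while Huber's loss has a spurious one with weights $-w^*$.*

The outliers here have the same size as the clean labels. The uniqueness result for Huber's loss in [1] concerns very large outliers.

## V. Discussion

The Lagrangian can be written for any loss, but we have shown that its exact guarantee is essentially a property of quadratics. When approximation is allowed, the best guarantee is set by the smoothness that the target norm admits after renorming. This suggests using a squared norm for $p>2$, rather than a sum of $p$-th powers. For $p<2$, it shows that little can be gained over least squares in the worst case.

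These statements concern the quality of local maximin points. They do not assert that one exists for given data, or that descent-ascent finds it. They also leave room for good behavior under a specific noise model. Convexity is used throughout, and the classification uses residuals of all sizes. It would be interesting to treat non-convex losses and bounded residuals, and to find the best constant in Theorem III.1.

## Appendix

We first reduce local maximin points to a condition on pairs of residuals. Call $(r,s)$ a *stable pair* if there is $\beta\in\mathbb R$ such that
$$F(r+\tau(s-r))\ge F(r)+\beta\tau(1-\tau) \tag{3}$$
for all $\tau$ in a two-sided neighborhood of $0$.

If $F$ is differentiable at $r$, then necessarily $\beta=\nabla F(r)^T(s-r)$. If the Hessian exists at $r$, the two sides of (3) differ by $\tau^2T_r(s)+o(\tau^2)$. So $T_r(s)>0$ implies stability, and stability implies $T_r(s)\ge0$.

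**Lemma A.1.** *The pair $(w,z)$ is a local maximin point if and only if $w$ is binary and locally minimizes $\mathcal L(\cdot,z)$. The pair $(r,s)$ is stable if and only if $r=Xw-y$ and $s=Xv-y$ for some data, some local maximin point $(w,z)$ and some binary $v$.*

*Proof.* The second inequality in Definition II.1 says that $w$ is a local minimizer. If $w$ is binary, the first inequality holds by taking $w''=w$. Otherwise, let $e_i=w_i^2-1$ and $z'=z+\epsilon e/\|e\|_2$. Then $\mathcal L(w'',z')>\mathcal L(w'',z)\ge\mathcal L(w,z)$ for all $w''$ in a fixed neighborhood of $w$, and the first inequality fails.

For binary $w,v$ with residuals $r,s$, we have
$$\mathcal L(w+\tau(v-w),z)=F(r+\tau(s-r))-\tau(1-\tau)\sum_iz_i(v_i-w_i)^2 .$$
Hence local maximin points give stable pairs. Conversely, given (3), take $n=1$, $X=(r-s)/2$, $y=-(r+s)/2$, $w=1$, $v=-1$ and $z=\beta/4$. ∎

So $F$ is safe exactly when $F(r)\le F(s)$ for all stable pairs. Likewise, $\rho(F)$ is the least $\rho$ with $\|r\|\le\rho\|s\|$ for all stable pairs. The next lemma shows that either guarantee forces smoothness.

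**Lemma A.2.** *Suppose an open set $\mathcal O\subset\mathbb R^m\times\mathbb R^m$ contains no stable pair, and $(r,s)\in\mathcal O$. Then $\nabla F$ exists and is Lipschitz near $r$. If the Hessian exists at $r$, then $T_r(s)\le0$.*

*Proof.* Choose a ball $\mathcal B$ around $r$ and a basis $h_1,\dots,h_m$ close to $s-r$, so that $(r',r'+h_j)\in\mathcal O$ for all $r'\in\mathcal B$. Let $\Lambda$ bound the slopes of all functions $\psi(t)=F(r'+th_j)$ inside $\mathcal B$.

We claim that $\psi(t)-\Lambda t^2$ is concave there. If not, subtracting a chord produces an interior minimum $t_0$. Then, for some $|\beta|\le\Lambda$ and all small $|\tau|$,
$$\psi(t_0+\tau)\ge\psi(t_0)+\beta\tau+\Lambda\tau^2\ge\psi(t_0)+\beta\tau(1-\tau).$$
This is a stable pair in $\mathcal O$, a contradiction.

The mollifications of $F$ therefore have positive semidefinite Hessians with $H[h_j]\le2\Lambda$ near $r$. These Hessians are uniformly bounded, so $\nabla F$ exists and is Lipschitz near $r$. The last statement holds because $T_r(s)>0$ implies stability. ∎

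**Remark A.3.** Let $F$ be $C^2$ and not safe. By Theorem II.3 and the proof of (a)$\Rightarrow$(b) below, there are $r,s$ with $F(s)<F(r)$ and $T_r(s)>0$. Put $g=\nabla F(r)\ne0$. Let $X$ have first column $(r-s)/2$ and all other columns $-\epsilon g$. Take $w=\mathbf 1$, $y=Xw-r$ and $z=-X^Tg/2$. Then $\mathcal L$ is stationary, and its Hessian in $w$ is $X^T\nabla^2F(r)X-\operatorname{diag}(X^Tg)$. The first diagonal entry is $T_r(s)/2$, the rest of the first row is $O(\epsilon)$, and the remaining block is $\epsilon\|g\|_2^2I+O(\epsilon^2)$. For small $\epsilon$ this matrix is positive definite, so $w$ is spurious. All the inequalities are strict and persist under perturbation of the data.

### Proof for Theorem II.3

**(a)$\Rightarrow$(b).** Apply Lemma A.2 to $\mathcal O=\{F(s)<F(r)\}$. This gives the regularity and $T_r(s)\le0$ on $\mathcal O$. Put $h=s-r$, and note that $\nabla F(r)^Th<0$ by convexity. If $T_r(s)=0$, then $T_r(r+(1+\eta)h)>0$ for $\eta>0$. For small $\eta$ this pair still lies in $\mathcal O$, which is impossible.

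**(b)$\Rightarrow$(a).** Let $F(s)<F(r)$, $h=s-r$ and $\beta=\nabla F(r)^Th<0$. Choose $\eta>0$ with $F(r+(1+2\eta)h)<F(r)$. For a.e. $r'$ near $r$, sub-quadraticity gives
$$\nabla^2F(r')[h]\le\frac{-2\nabla F(r')^Th}{1+2\eta}\le\frac{-2\beta}{1+\eta}.$$
Mollifying and integrating, we obtain $F(r+\tau h)\le F(r)+\beta\tau-\beta\tau^2/(1+\eta)$ for small $|\tau|$. Thus (3) fails.

**(c)$\Rightarrow$(a).** In form 3, the problem is a regression with loss $\psi$, which is safe by the previous step.

In forms 1 and 2, write $F=\phi\circ q$ with $q$ quadratic. Let $(w,z)$ be a local maximin point with residual $r$. We may assume $F(r)>\inf F$. Then $\phi$ is concave near $q(r)$ and has a supergradient $\alpha\ge0$ there. If $\alpha=0$, then $r$ is a local maximum of the convex function $F$, hence a global minimum. So $\alpha>0$.

Near $r$ we have $F\le F(r)+\alpha(q-q(r))$. Therefore $w$ locally minimizes $\alpha q(Xw-y)+\sum_iz_i(w_i^2-1)$. A local minimum of a quadratic is global. So $w$ minimizes $q$, and hence $F$, over the binary residuals.

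It remains to prove that (a) and (b) imply (c). We use two observations. First, the restriction of a safe loss to an affine subspace is safe, and hence sub-quadratic. Second, by continuity in $s$,
$$T_r(s)\le0\quad\text{whenever } r\in\Omega,\ \text{the Hessian exists at } r,\ \text{and } F(s)\le F(r). \tag{4}$$
The main step is the planar case, for which we need the following result.

**Theorem (Chen [7], Ivaki [8]).** *Suppose that smooth closed convex curves of positive curvature $\kappa$ move with inward normal speed $\kappa^{1/3}$ for all times in $(-\infty,\sigma_0)$. Then they are concentric homothetic ellipses.*

Any such solution continues until it shrinks to a point [5], [6], so it does not matter whether $\sigma_0$ is the final time.

**Lemma A.4.** *If $F:\mathbb R^2\to\mathbb R$ is coercive and sub-quadratic, then the curves $\Gamma_\lambda=\{F=\lambda\}$, $\lambda>\min F$, are concentric homothetic ellipses.*

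*Proof.* Let $R$ be the rotation by $\pi/2$, and write $\det(u,v)=(Ru)^Tv$. Define, a.e. on $\Omega$,
$$J=\nabla^2F[R\nabla F].$$
In terms of the curvature of the level curve, $J=\kappa\|\nabla F\|_2^3$.

*Step 1: $J$ is constant on almost every level curve.* By the coarea formula, for a.e. $\lambda$ the Hessian exists at almost every point of $\Gamma_\lambda$. Fix such a $\lambda$, and parametrize $\Gamma_\lambda$ by a periodic solution of $\gamma'=R\nabla F(\gamma)$. Then $\gamma'$ is Lipschitz. With $H=\nabla^2F(\gamma)$, we have for a.e. $t$
$$\gamma''=RH\gamma',\qquad J=H[\gamma']=\det(\gamma',\gamma''),\qquad \gamma'^TH\gamma''=0 .$$
Let
$$h=\gamma(t+\epsilon)-\gamma(t)=\epsilon\gamma'(t)+\int_0^\epsilon(\epsilon-u)\gamma''(t+u)\,du .$$
All error terms below are measured in $L^1(dt)$ over one period. Translation is continuous in $L^1$, and $H$ and $\gamma''$ are bounded. Since $\gamma'^TH\gamma''=0$, it follows that
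$$\tfrac12H[h]=\tfrac12\epsilon^2J(t)+o(\epsilon^3).$$
Similarly,
$$\det(\gamma'(t),\gamma''(t+u))=J(t+u)-\int_0^u\det(\gamma''(t+v),\gamma''(t+u))\,dv=J(t+u)+o(u).$$
Now $\nabla F^Th=-\det(\gamma',h)$. Applying (4) to the points $\gamma(t)$ and $\gamma(t+\epsilon)$ gives
$$0\le\int_0^\epsilon(\epsilon-u)\big(J(t+u)-J(t)\big)\,du+o(\epsilon^3).$$
Multiply by a smooth periodic $\chi\ge0$, integrate in $t$, and move the translation onto $\chi$. Dividing by $\epsilon^3$ and letting $\epsilon\to0$ yields $\int J\chi'\le0$. Adding a constant to $\chi$ does not change this integral. The inequality therefore holds for every smooth periodic $\chi$ and for its negative. Hence $J$ is a.e. constant on $\Gamma_\lambda$.

*Step 2: the level curves follow the flow.* The total curvature of $\Gamma_\lambda$ is $2\pi$, so the constant in Step 1 equals
$$c(\lambda)=2\pi\Big/\int_{\Gamma_\lambda}\|\nabla F\|_2^{-3}\,ds .$$
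Use this formula to define $c(\lambda)>0$ for all $\lambda>\min F$. In polar coordinates around a minimizer, the radius of $\Gamma_\lambda$ has locally Lipschitz first derivatives in the angle and in $\lambda$, by the implicit function theorem. Thus $c$ is locally Lipschitz, and $J=c(F)$ a.e. on $\Omega$.

Near any point of $\Omega$, choose orthonormal coordinates with $\partial_2F<0$, and write $\Gamma_\lambda$ as a graph $x_2=u(x,\lambda)$. The first derivatives of $u$ are Lipschitz. Implicit differentiation gives $u_\lambda=1/\partial_2F$ and, a.e.,
$$u_{xx}=-J/(\partial_2F)^3=-c(\lambda)\,u_\lambda^3 .$$
The right side is positive and Lipschitz, so the identity holds everywhere. Define a time $\sigma$ by $d\sigma/d\lambda=-c(\lambda)^{-1/3}$. The identity becomes
$$u_\sigma=(u_{xx})^{1/3},$$
which is motion with inward normal speed $\kappa^{1/3}$. Difference quotients of $u$ solve linear uniformly parabolic equations with Lipschitz coefficients. The interior Schauder estimates then show that $u$ is smooth in $(x,\sigma)$.

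*Step 3: the solution is ancient.* As $\lambda\to\infty$, the curves enclose arbitrarily large discs. Under the flow, a circle of radius $\varrho$ has radius $(\varrho^{4/3}-4t/3)^{3/4}$ after time $t$, and by the comparison principle it stays enclosed. If $\sigma$ had a finite limit as $\lambda\to\infty$, one fixed curve $\Gamma_\lambda$ would enclose arbitrarily large discs. Hence $\sigma\to-\infty$, and the theorem of Chen and Ivaki applies. ∎

**(a), (b)$\Rightarrow$(c).** Let $V$ be the subspace of directions along which $F$ is constant. If $V$ has codimension at most one, $F$ has form 3. Otherwise we restrict to $V^\perp$, and so may assume that $V=\{0\}$ and $m\ge2$.

*Suppose that $F$ is not coercive.* Then some sublevel set contains a ray, with direction $d$ say. By convexity, $F$ is nonincreasing along every line in direction $d$. By (4), $T_r(r+td)\le0$ for all $t>0$ and a.e. $r\in\Omega$. This forces $\nabla^2F(r)[d]=0$, hence $\nabla^2F(r)d=0$. So the derivative $\partial_dF$ is locally constant on $\Omega$.

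Since $d\notin V$, every line in direction $d$ meets $\Omega$, and it does so in an interval. The slope of $F$ on that interval depends locally constantly on the line, so it is the same for all lines. It is nonzero, and we scale $d$ to make it $-1$. Then
$$F(x+td)=\max\{\psi(x)-t,\ \inf F\},\qquad x\in d^\perp,$$
where $\psi$ is convex with locally Lipschitz gradient.

Apply (4) with $t$ very negative, $r=x+td$ and $s=r+h+(\psi(x+h)-\psi(x))d$. For a.e. $x$ and every $h\in d^\perp$, we obtain
$$\psi(x+h)\ge\psi(x)+\nabla\psi(x)^Th+\tfrac12\nabla^2\psi(x)[h].$$
This inequality is linear in $\psi$, so every mollification satisfies it. The cubic Taylor term of a mollification is odd in $h$ and must therefore vanish. So the mollifications, and their limit $\psi$, have degree at most two. This is form 1.

*Suppose that $F$ is coercive.* Translate a minimizer to the origin. By Lemma A.4, every two-dimensional subspace cuts the sets $\{F\le\lambda\}$, $\lambda>\min F$, in concentric homothetic ellipses.

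We recall the classical argument that each of these sets is an ellipsoid. Let $\nu$ be its gauge, and put
$$Q(x)=\nu(x)\nu(-x),\qquad A(x)=\nu(x)-\nu(-x).$$
On a two-dimensional subspace, the set has the form $\{Q'+A'\le1\}$, with $Q'$ a quadratic form and $A'$ linear. The roots of $t^2Q'(x)+tA'(x)=1$ are $1/\nu(x)$ and $-1/\nu(-x)$. Hence $Q'=Q$ and $A'=A$ on that subspace. It follows that $A$ is linear on $\mathbb R^m$. Also $Q$ satisfies the parallelogram law, so it is a positive definite quadratic form. Thus $\{F\le\lambda\}=\{q_\lambda\le1\}$ with $q_\lambda=Q+A$.

For two levels $\lambda$ and $\mu$, the polynomials $q_\lambda$ and $q_\mu$ are proportional on every two-dimensional subspace. Indeed, their ellipses are concentric and homothetic, and both polynomials vanish at the origin. Any two vectors lie in such a subspace, so the factor is the same throughout. Therefore $F=\phi\circ q$ with $q(r)=\|B(r-r_0)\|_2^2$ and $\phi$ nondecreasing.

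Where $\phi$ exceeds its minimum, $\phi'$ is locally Lipschitz. Take $s=2r_0-r$ in (4). Since $q(s)=q(r)$, this gives
$$0\ge T_r(s)=8\,\phi''(q(r))\,q(r)^2\quad\text{for a.e. } r\in\Omega .$$
So $\phi$ is concave there, which is form 2. ∎

### Proof for Corollary II.4

A continuously differentiable function of form 1 is a polynomial of degree at most two. A function of form 2 with $\operatorname{rank}B\le1$ is a ridge function.

Suppose $f$ has form 2 with $\operatorname{rank}B\ge2$. Restrict it to a plane through $r_0$ on which $B$ is injective. In suitable affine coordinates, the restriction is $\phi(\|u\|_2^2)$, and it is still a finite sum of ridge functions. It is therefore annihilated by a product of directional derivatives. It has at most quadratic growth, so its Fourier transform is a distribution supported on finitely many lines. By rotation invariance, the support lies in $\{0\}$. Hence the restriction is a polynomial, of degree at most two. So $\phi$ is affine and $f$ is quadratic.

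The Huber and logistic objectives are Lipschitz. If such an objective is a quadratic or a ridge function, it is affine along all directions in some hyperplane. A sum of convex functions is affine on a line only if each summand is. Neither scalar loss is affine on $\mathbb R$, so the hyperplane lies in $\ker X$. Hence $\operatorname{rank}X\le1$. ∎

### Proof for Theorem III.1

**Upper bound.** Suppose that $U$ is convex, homogeneous of degree two, and satisfies
$$U(x)\ge\|x\|^2,\qquad \tfrac12\big(U(x+d)+U(x-d)\big)\le U(x)+C^2\|d\|^2. \tag{5}$$
We claim that $\rho(U)\le C$. Let $(r,s)$ be stable. Substitute $\tau=u/(1+u)$ in (3) and multiply by $(1+u)^2$ to get
$$U(r+us)\ge(1+u)^2U(r)+\beta u .$$
Average over $\pm u$ and use (5). This gives $u^2U(r)\le C^2u^2\|s\|^2$, hence $\|r\|\le C\|s\|$.

Following Pisier [12], define
$$U(x)=\sup_M\ \mathbb E\Big(\|x+M_N\|^2-C_2^2\sum_j\|a_j\|^2\Big),$$
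where the supremum is over dyadic martingales. This function is convex, even, homogeneous of degree two, and at least $\|x\|^2$. Also $U(0)=0$, by the definition of $C_2$. Given two martingales, take a first step $\pm d$ and then follow one of them according to its sign. This proves the second inequality in (5) with $C=C_2$. Taking $x=0$ there shows that $U$ is finite.

**Lower bound.** The key step turns a loss with finite ratio into a function that is logarithmically homogeneous and has bounded curvature.

**Lemma A.5.** *Let $\rho=\rho(F)<\infty$. There is a continuously differentiable function $G$ on $\mathbb R^m\setminus\{0\}$ with $G(tx)=G(x)+\log t$ for $t>0$, such that*
$$G(x+d)\le G(x)+\nabla G(x)^Td+\rho^2\|d\|^2/\mu^2 \tag{6}$$
*whenever the norm is at least $\mu>0$ on the segment $[x,x+d]$.*

*Proof.* Apply Lemma A.2 to $\{\rho\|s\|<\|r\|\}$. The gradient of $F$ is locally Lipschitz away from the origin. Moreover, for a.e. $r$,
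$$T_r(s)\le0\quad\text{whenever }\|s\|\le\|r\|/\rho. \tag{7}$$
No $r\ne0$ minimizes $F$, since otherwise $(r,0)$ would be stable with $\beta=0$. So $\nabla F(r)\ne0$. By (7), convexity and continuity, $\nabla F(r)^Tr\ge\nabla F(r)^Ts$ for all $r\ne0$ and all $\|s\|\le\|r\|/\rho$. Hence $\nabla F(r)^Tr>0$, and $F$ increases to infinity along every ray.

Choose a level $c>F(0)$ such that the Hessian exists at almost every point of $\{F=c\}$. Define $G$ by $F(e^{-G(x)}x)=c$. By the implicit function theorem,
$$\nabla G(x)=g/(g^Tx),\qquad g=\nabla F(e^{-G(x)}x),$$
and this gradient is locally Lipschitz.

Let $r$ be a point of the level set where $H=\nabla^2F(r)$ exists. Let $\|d\|=\|r\|/\rho$, and put $b=g^Tr$ and $a=g^Td/b$. Differentiating once more gives
$$\nabla^2G(r)[d]=H[d-ar]/b-a^2 .$$
Taking $s=\pm d$ in (7) gives
$$H[d-r]\le2(1-a)b,\qquad H[d+r]\le2(1+a)b .$$
In particular $|a|\le1$. Now
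$$d-ar=\tfrac{1+a}2(d-r)+\tfrac{1-a}2(d+r),$$
and the form $H[\cdot]$ is convex. Hence $H[d-ar]\le2(1-a^2)b$, and so $\nabla^2G(r)[d]\le2$.

By homogeneity, $\nabla^2G(x)[d]\le2\rho^2\|d\|^2/\|x\|^2$ for a.e. $x$ and all $d$. Mollifying and integrating gives (6). ∎

Let $x_0$ minimize $G$ on the unit sphere of the norm. Choose a linear functional $\xi$ of norm one with $\xi(x_0)=1$, and let $Y=\ker\xi$. For $u\in Y$ we have $\|x_0+u\|\ge1$, and
$$W(u):=G(x_0+u)-G(x_0)\ge\log\|x_0+u\|\ge0 .$$
Let $M$ be a dyadic martingale in $Y$. Put $M^*=\max_k\|M_k\|$, $S_k^2=\sum_{j\le k}\|a_j\|^2$ and $S=S_N$.

Summing (6) with $\mu=1$ along the martingale gives $\mathbb EW(M_N)\le\rho^2\mathbb ES^2$. Apply this to $M$ stopped when its norm first reaches $3$, at which time $W\ge\log2$. We get $\mathbb P(M^*\ge3)\le\rho^2\mathbb ES^2/\log2$. Since $9/\log2<13$, scaling yields
$$\mathbb P(M^*\ge\lambda)\le13\rho^2\,\mathbb ES^2/\lambda^2\qquad(\lambda>0). \tag{8}$$

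We upgrade (8) by the good-$\lambda$ method [13]. Let $\eta=1/(12\rho)\le1/12$, and let $j_0$ be the first time that $\|M_j\|>\lambda$. Form a dyadic martingale $M'$ by keeping only the steps $j>j_0$ for which $S_j\le\eta\lambda$. Its square function is at most $\eta\lambda\,\mathbf 1\{M^*>\lambda\}$.

On the event $\{M^*>2\lambda,\ S\le\eta\lambda\}$ we have $\|M_{j_0}\|\le(1+\eta)\lambda$, so $M'^*\ge(1-\eta)\lambda$. Applying (8) to $M'$, and using $13\rho^2\eta^2/(1-\eta)^2\le13/121<1/8$, we obtain
$$\mathbb P(M^*>2\lambda)\le\tfrac18\mathbb P(M^*>\lambda)+\mathbb P(S>\eta\lambda).$$
Integrate against $2\lambda\,d\lambda$ to get
$$\tfrac14\mathbb E(M^*)^2\le\tfrac18\mathbb E(M^*)^2+144\rho^2\,\mathbb ES^2 .$$
Thus $\mathbb E(M^*)^2\le(34\rho)^2\,\mathbb ES^2$.

Finally, split each step of a general dyadic martingale as $a_j=\xi(a_j)x_0+(a_j-\xi(a_j)x_0)$. The first parts form a scalar martingale, for which the type constant is one. The second parts lie in $Y$ and have norm at most $2\|a_j\|$. Therefore $C_2\le1+68\rho\le69\rho$. ∎

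### Proof for Proposition III.2

The function $\|r\|_p^2$ satisfies (5) with $C^2=p-1$ [15]. This proves the first claim.

For $F=\sum_i|r_i|^p$, define the seminorm $|u|_r^2=\sum_i|r_i|^{p-2}u_i^2$. Completing the square gives
$$T_r(s)=\frac{p(p-1)}2\left(\Big|s-\frac{p-2}{p-1}r\Big|_r^2-\frac{|r|_r^2}{(p-1)^2}\right).$$
For a stable pair we have $T_r(s)\ge0$, and hence $|s|_r\ge\frac{3-p}{p-1}|r|_r$. Now $|r|_r^2=\|r\|_p^p$, and Hölder's inequality gives $|s|_r^2\le\|r\|_p^{p-2}\|s\|_p^2$. This proves the upper bound for $p<3$.

Conversely, $T_r(-\theta r)>0$ whenever $r\ne0$ and $\theta>\max\{0,\frac{3-p}{p-1}\}$. These pairs are stable, which gives the lower bound for every $p$. ∎

### Proof for Theorem IV.1

**Part 1.** For least squares, $(r,s)$ is stable exactly when $\|r\|_2\le\|s\|_2$. The largest value of $\|r\|_p/\|s\|_p$ over such pairs is $m^{1/p-1/2}$.

Now let $F$ have finite ratio $\rho$, and take $G$ from Lemma A.5. Let $x$ minimize $G$ over $\{\pm1\}^m$. On each edge of this cube, the $\ell_p$ norm is at least $\mu=(m-1)^{1/p}$. Applying (6) to the edge in direction $i$ gives
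$$0\le-2x_i\,\partial_iG(x)+4\rho^2/\mu^2 .$$
Homogeneity gives $\sum_ix_i\partial_iG(x)=1$. Summing over $i$, we get $\rho^2\ge\mu^2/(2m)$.

**Part 2.** Let $\Psi(r)=\frac2m\sum_i\ell_K(r_i)$, and let $(r,s)$ be a stable pair for $N$ with $r\ne0$. By scaling, assume $N(r)=1$, that is, $\Psi(r)=1$. Put
$$g=\nabla\Psi(r),\quad b=g^Tr,\quad a=g^Ts/b,\quad I=\{i:|r_i|\le K\},\quad A=\frac1m\sum_{i\in I}r_i^2 .$$
Since $\ell_K(t)\le t\ell_K'(t)\le2\ell_K(t)$, we have $1\le b\le2$. Also $2A\le b$, so $A\le1$. Outside $I$ we have $2\ell_K(r_i)\ge K|r_i|$. Therefore
$$\|r\|_1/m\le\sqrt A+1/K\le\sqrt b\,(2^{-1/2}+1/K). \tag{9}$$

We have $\nabla N(r)=g/b$, so $\beta=a-1$ in (3). Put $\nu=1+(a-1)\tau(1-\tau)$. For small $|\tau|$, stability says that $\Psi(r+e)\ge1$, where
$$e=\frac{r+\tau(s-r)}\nu-r=\frac{\tau(s-ar)+(a-1)\tau^2r}\nu .$$
For small $e$ we also have $\Psi(r+e)\le1+g^Te+\frac1m\sum_{i\in I}e_i^2$. Use $g^T(s-ar)=0$, divide by $\tau^2$, and let $\tau\to0$. With $\sigma=\|s\|_1/\sqrt m$, this gives
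$$(1-a)\,b\le\frac1m\sum_{i\in I}(s_i-ar_i)^2\le(\sigma+|a|)^2 .$$

If $|a|\le1$, then $\sqrt{1-a}\ge1-|a|$, and hence $\sqrt b\le\sigma+(1+\sqrt2)|a|$. If $|a|>1$, the same bound holds because $b\le2$. Finally, $|g_i|\le2K/m$ gives $|a|\le2K\sigma/\sqrt m$. So $\sqrt b\le\sigma(1+5m^{-1/4})$, and combining this with (9) proves the claim.

**Part 3.** For Huber's loss, take $r=(t,0,\dots,0)$ with $t>\delta$, and $s=(0,2\sqrt{\delta t},0,\dots,0)$. Then $T_r(s)=\delta t>0$, so the pair is stable. The quotient $\|r\|_p/\|s\|_p$ is unbounded as $t\to\infty$.

A loss with finite ratio is differentiable away from the origin, by Lemma A.2. The $\ell_1$ loss is not. ∎

### Proof for Proposition IV.2

We use the sufficient condition of [1]. Suppose $f$ is $C^2$ near a binary $w$ and
$$\|\nabla f(w)\|_\infty<\lambda_{\min}(\nabla^2f(w)). \tag{10}$$
Then $z_i=-w_i\partial_if(w)/2$ makes $\mathcal L(\cdot,z)$ stationary at $w$ with positive definite Hessian. So $(w,z)$ is a local maximin point. We also use the standard fact that $\lambda_{\min}(\sum_{i\le j}x_ix_i^T)/j\to1$ in probability when $j/n\to\infty$ [17].

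For least squares, $\nabla f(w^*)=4\sum_{i\le k}x_ix_i^Tw^*$. Its mean is $4kw^*$, and its mean squared deviation in $\ell_2$ is $16kn(n+1)$. Thus $\|\nabla f(w^*)\|_\infty=o_P(n^2)$, whereas the smallest eigenvalue of the Hessian is $(2+o_P(1))n^2$. So (10) holds with probability tending to one. The Lagrangian is then a strictly convex quadratic in $w$, so $w^*$ is the only solution of (1). The squared loss is safe, and $z$ is determined by stationarity. Hence the local maximin point is unique.

For Huber's loss at $-w^*$, the first $k$ residuals vanish, and almost surely no residual equals $\pm\delta$. The smallest eigenvalue of the Hessian is therefore at least $(1-o_P(1))n^{7/4}$. The gradient is
$$\sum_{i>k}\ell_\delta'(-2x_i^Tw^*)\,x_i .$$
Since $\mathbb E[x_i\mid x_i^Tw^*]=(x_i^Tw^*)w^*/n$, each coordinate has mean at most $\delta m/\sqrt n=\delta n^{3/2}$ in absolute value. The mean squared deviation in $\ell_2$ is at most $\delta^2mn=\delta^2n^3$. So the gradient is $O_P(n^{3/2})$ in $\ell_\infty$, and (10) holds with probability tending to one.

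Finally, $f(w^*)$ and $f(-w^*)$ are sums of $k$ and $m-k$ independent copies of $\ell_\delta(2x_i^Tw^*)$, respectively. After division by $\sqrt n$, these terms have bounded variance and a mean bounded away from zero. Since $k=o(m)$, Chebyshev's inequality gives $f(w^*)<f(-w^*)$ with probability tending to one. The point is therefore spurious. ∎

## References

[1] N. Chiprut, A. Globerson and A. Wiesel, "Maximin optimization for binary regression," arXiv:2010.05077, 2020.

[2] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, 1995.

[3] J. Jaldén, C. Martin and B. Ottersten, "Semidefinite programming for detection in linear systems: optimality conditions and space-time decoding," *Proc. ICASSP*, 2003.

[4] C. Jin, P. Netrapalli and M. I. Jordan, "What is local optimality in nonconvex-nonconcave minimax optimization?" *Proc. ICML*, 2020.

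[5] G. Sapiro and A. Tannenbaum, "On affine plane curve evolution," *J. Funct. Anal.*, vol. 119, 1994.

[6] B. Andrews, "Contraction of convex hypersurfaces by their affine normal," *J. Differential Geom.*, vol. 43, 1996.

[7] S. Chen, "Classifying convex compact ancient solutions to the affine curve shortening flow," *J. Geom. Anal.*, vol. 25, 2015; arXiv:1303.0301.

[8] M. N. Ivaki, "Classification of compact convex ancient solutions of the planar affine normal flow," *J. Geom. Anal.*, vol. 26, 2016; arXiv:1411.5270.

[9] J. Loftin and M.-P. Tsui, "Ancient solutions of the affine normal flow," *J. Differential Geom.*, vol. 78, 2008.

[10] D. J. F. Fox, "Functions dividing their Hessian determinants and affine spheres," arXiv:1307.5394.

[11] P. Bolle, M. Mazzucchelli and A. Venturelli, "On potentials whose level sets are orbits," arXiv:2403.19281.

[12] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, vol. 20, 1975.

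[13] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.

[14] N. Srebro, K. Sridharan and A. Tewari, "On the universality of online mirror descent," *Proc. NIPS*, 2011.

[15] K. Ball, E. A. Carlen and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

[16] P. J. Huber, *Robust Statistics*, Wiley, 1981.

[17] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, Corollary 5.35.
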